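# The Price of Hiding Sample Sizes under User-level Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The amount of data a user holds can be as sensitive as the data itself. User-level differential privacy therefore comes in two forms, according to whether sample sizes are public or protected. We determine how much harder the second form is. Every public-size algorithm, for any statistical task, can be made to hide the sizes with no change in $(\epsilon,\delta)$. The cost is just over half of the users above each size threshold, plus an additive number governed by the private interior point problem on the set of sizes. We prove that the fraction one half and the additive term are both optimal. The two forms differ even for estimating a Bernoulli mean. With public sizes, $O(\log(1/\delta)/\epsilon)$ users suffice for the error to vanish as their sample sizes grow. With private sizes, $n$ users suffice if and only if $\delta\ge 1/n$.

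## 1 Introduction

In many applications each user contributes a variable number of observations, and that number is itself revealing. Consider an app in which patients log episodes of a chronic condition and whether their medication helped. The analyst wants the average success rate. An accurate estimate should give more weight to patients with many entries. But the number of entries measures the severity of the illness, and so it needs protection too.

Cummings, Feldman, McMillan and Talwar [CFMT22] model such data by drawing each user's distribution from a meta-distribution. They distinguish *public-size* user-level privacy, in which neighbouring datasets have the same sample sizes $k_i$, from *private-size* ("private $k$") privacy, in which $k_i$ may change as well. They design a separate mean estimator for each notion, and the second needs stronger assumptions. We ask whether this difference is inherent: **how many users does it cost to hide the sizes?**

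One might expect the cost to be negligible. The two notions agree once the sizes are fixed, and the number of users of a given size is easy to estimate privately. We show that there are two real costs and that, up to lower-order terms, there are no others. The first arises because a user who changes size can leave one role in a computation and enter an opposing one. The second arises because the accuracy of an estimate reveals how much data went into it.

**Summary of our results:** Let $N_k(t)$ be the number of users with at least $t$ samples. Let $\mathrm{IP}_{\epsilon,\delta}(T)$ be the sample complexity of privately finding an interior point in an ordered set of size $T$.

- **A transformation for every task [Theorem 4.2].** Let $G$ be the set of sizes of interest. A private-size $(\epsilon,\delta)$-DP algorithm can run any public-size $(\epsilon,\delta)$-DP algorithm on a sub-dataset whose sizes $k'$ satisfy
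$$N_{k'}(t)\ \ge\ \left(\tfrac12-\gamma\right)N_k(t)-O_\gamma\big(\mathrm{IP}_{\epsilon,\delta}(|G|)+1/\epsilon\big)\qquad\text{for all }t\in G.$$
If the privacy parameter may grow to $\epsilon'\in[\epsilon,2\epsilon]$, the fraction $1/2$ becomes
$$\rho^*(\epsilon,\epsilon')=\frac{e^{\epsilon'}-1}{(e^\epsilon-1)(1+e^{\epsilon'-\epsilon})}.\tag{1}$$
- **Optimality of the fraction [Theorem 5.1].** No fraction above $\rho^*$ is possible, even for Bernoulli users with two sizes and an additive loss of $o(n)$.
- **Optimality of the additive term [Theorem 5.2].** For every $G$, an additive loss of $\Omega(\mathrm{IP}_{\epsilon,\delta}(|G|))-O(1/\epsilon)$ is necessary.
- **A separation for mean estimation [Theorems 5.3 and 5.4].** If $\delta<1/n$, no private-size estimator of a Bernoulli mean is consistent as the sizes grow. With sizes up to $K$ and small $\delta$, matching the accuracy of the smallest user already requires $\Omega(\log^*K)$ users.

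All the lower bounds apply to arbitrary algorithms, and not only to black-box transformations.

### 1.1 Related Work

Work on users with unequal sample sizes often treats the sizes as public [ZLS+24, RT25]. Liu et al. [LSY+20] protect them for discrete distribution learning by privately estimating the median size and keeping that many samples from each user who has them. The private-size estimator of [CFMT22, Theorem 4.3] makes better use of large users. It requires the ratio of maximum to median size to be $\tilde O(\epsilon^2n)$, and it sets aside $\Omega(\log K/\epsilon)$ users. We know of no earlier separation between the two notions, and no earlier optimal conversion.

Several of our ingredients are known.

- Kamath et al. [KMR+23] give a generic conversion from replacement privacy to add/remove privacy, which hides a single count. Kulesza et al. [KSW24] show that hiding this count is asymptotically free for bounded mean estimation.
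- Dong and Ge [DG26] use noisy counts over dyadic classes to hide personalized privacy budgets in Gaussian mean estimation.
- Bun et al. [BNSV15] introduced the interior point problem and used interior points of consecutive blocks to release thresholds. Theorem 5.4 borrows their device of reading an interior point from the number of correct digits of an answer. Theorem 5.3 is a relative of their impossibility result for undominated points.
- Our subsampling calculation is of the standard kind [BBG18]. What is new is that no other method does better.

## 2 Model and Preliminaries

A meta-distribution $\mathcal D$ is a distribution over distributions. Independently, each user $i\in[n]$ draws $\mathcal D_i\sim\mathcal D$ and holds a *record* of $k_i$ i.i.d. samples from $\mathcal D_i$. In the *Bernoulli model* of [CFMT22], $\mathcal D_i=\mathrm{Ber}(p_i)$. We then view $\mathcal D$ as the law of $p_i$ and write $p$ for its mean.

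We call $k=(k_1,\dots,k_n)$ the *profile* and write $k_{(1)}\ge k_{(2)}\ge\cdots$ for its sorted entries. Let $N_k(t)=|\{i:k_i\ge t\}|$, and write $h\preceq k$ if $N_h(t)\le N_k(t)$ for all $t\ge1$.

A *task* is a class of meta-distributions together with a loss $\ell(\mathcal D,y)$ on outputs $y$. The loss does not depend on the profile. An algorithm has *error $r(\cdot)$ with confidence $1-\alpha$* if $\Pr[\ell>r(k)]\le\alpha$ for every profile $k$ and every $\mathcal D$ in the class. Since a public-size algorithm can discard data, we take $r$ to be non-increasing under $\preceq$.

A *grid* $G$ is a finite set of positive integers. The *thinned profile* $k^{\rho,m}$ has sizes in $G$ and tail counts $\max\{0,\lfloor\rho N_k(t)-m\rfloor\}$ for $t\in G$.

### 2.1 Differential Privacy

An algorithm $M$ is $(\epsilon,\delta)$-DP for a symmetric neighbouring relation if $\Pr[M(D)\in E]\le e^\epsilon\Pr[M(D')\in E]+\delta$ for all neighbours $D,D'$ and all events $E$. We use three relations.

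- **Public-size:** one record is replaced by another of the same length. Such algorithms are defined on all profiles.
- **Private-size:** one record is replaced by a record of any length. The number $n$ is public.
- **Emptying:** one record is replaced by the empty record, or conversely.

Our upper bounds allow empty records, and our lower bounds never use them.

We use adaptive composition, the Laplace and exponential mechanisms [MT07], and two further facts.

1. Running an $(\epsilon,\delta)$-DP algorithm on a uniformly random $q$-fraction of a list, drawn without replacement, is $(\ln(1+q(e^\epsilon-1)),q\delta)$-DP under replacement of one entry [BBG18]. For $\epsilon\le1$ this gives $(2q\epsilon,q\delta)$-DP.
2. The *stable histogram* adds $\mathrm{Lap}(2/\epsilon)$ to each nonzero count and suppresses results below $1+2\ln(2/\delta)/\epsilon$. It is $(\epsilon,\delta)$-DP [Vad17].

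**Definition 2.1** [BNSV15]**.** $\mathrm{IP}_{\epsilon,\delta}(T)$ is the least $n\ge1$ for which some $(\epsilon,\delta)$-DP algorithm, on every $x\in[T]^n$, outputs an integer in $[\min x,\max x]$ with probability at least $0.9$.

## 3 A Public-Size Estimator

We first record what public sizes allow for mean estimation. Work in the Bernoulli model, and suppose that $p_i-p$ is sub-Gaussian with known variance proxy $\sigma^2\ge0$. Put $\sigma_i^2=\sigma^2+1/k_i$ and
$$V(k)=\min_w\Big\{\sum_iw_i^2\sigma_i^2+\max_i\frac{w_i^2\sigma_i^2}{\epsilon^2}\Big\},$$
where $w$ ranges over probability vectors. This is the benchmark of [CFMT22] for noisy linear estimators, with variance proxies in place of variances. Let $k_{>m}$ denote $k$ with its $m$ largest users deleted.

**Lemma 3.1.** *Let $\epsilon\le1$ and $0<\delta\le\epsilon/2$. There are $L_0=O(\log(1/\delta)/\epsilon)$ and a public-size $(\epsilon,\delta)$-DP algorithm with the following guarantee. Given $n>L_0$ users, with probability $0.99$ it outputs $\hat p^{\rm init}$ and $\hat p$ such that*
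$$|\hat p^{\rm init}-p|\le8\sqrt{\sigma^2+1/k_{(L_0)}},\qquad|\hat p-p|=O\Big(\sqrt{V(k_{>L_0})\log n}\Big).$$

This is the weighted estimator of [CFMT22], centred by the histogram method of [KV18], and we claim no novelty for it. The proof is in Appendix A. The number $L_0$ does not depend on the sizes. In particular, when $\sigma=0$, a fixed number of users gives vanishing error as their sizes grow.

## 4 A Framework for Hiding Sizes

Fix a public-size $(\epsilon,\delta)$-DP algorithm $A$ with $\epsilon\le1$, and a grid $G$. We leave the interior point solver as a parameter: let $I$ be an $(\epsilon,\delta)$-DP solver on $G$ that uses $m_0=\mathrm{IP}_{\epsilon,\delta}(|G|)$ points. Section 6 gives examples.

### 4.1 Protecting a User's Presence

It is not enough to release an approximate profile and match users to it by rank. Removing one large user would shift every later user and change all of the input to $A$. We instead use ranks only to choose thresholds, and then assign each user by comparing their own size with those thresholds.

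The thresholds come from blocks of geometrically increasing length. Longer blocks need less privacy budget, so the total cost is comparable to that of the first block.

> **Algorithm 1: Running $A$ on a privately chosen profile**
>
> **Parameters:** $\eta\in(0,1/14)$ and an integer $L\ge1$. Set $b=\lceil60L(m_0+1/\epsilon)/\eta^3\rceil$, $b_j=\lceil b(1+\eta)^j\rceil$ and $r_j=b_1+\dots+b_j$, with $r_0=0$. Let $J$ be least with $r_J>n$.
>
> **Thresholds**
>
> 1. Round each $k_i$ down to $G$, using $\min G$ if $k_i<\min G$. Sort these values in decreasing order, pad with $\min G$ to length $r_J$, and cut the list into consecutive blocks of lengths $b_1,\dots,b_J$.
> 2. For each $j$, run $I$ a total of $4(j+L)+1$ times. Each run uses a fresh, uniformly random ordered sample of $m_0$ entries of block $j$, drawn without replacement. Let $t_j$ be the median output.
>
> **Counts**
>
> 3. Put user $i$ in bin $j$ for the least $j$ with $k_i\ge t_j$, if there is one. With $c_j$ the number of users in bin $j$, set
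> $$s_j=\max\Big\{0,\Big\lfloor c_j+\mathrm{Lap}\Big(\frac2{\eta\epsilon}\Big)-\frac{2(j+L)}{\eta\epsilon}\Big\rfloor\Big\}.$$
>
> **Final output**
>
> 4. From bin $j$, take the first $\min\{s_j,c_j\}$ users by index and keep the first $t_j$ samples of each. Add copies of a fixed dummy record of length $t_j$ until there are $s_j$ records. Shuffle these records.
> 5. Concatenate the bins and return the output of $A$.

**Lemma 4.1.** *Algorithm 1 is $((1+\eta)\epsilon,(1+\eta)\delta)$-DP under emptying. With probability at least $1-2e^{-L}$, it uses no dummy record and the profile $k'$ given to $A$ satisfies $N_{k'}(t)\ge(1-3\eta)N_k(t)-6b$ for all $t\in G$.*

### 4.2 The Full Transformation

A private-size replacement consists of two emptying steps, so Lemma 4.1 alone would double $\epsilon$. We recover the privacy parameter by subsampling. Note that $\rho^*$ in (1) increases from $1/2$ at $\epsilon'=\epsilon$ to $1$ at $\epsilon'=2\epsilon$.

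> **Algorithm 2: Hiding the sizes**
>
> 1. Set $\eta=\gamma/7$, $L=\lceil\ln(3/\beta)\rceil$ and $\rho=\rho^*/(1+3\eta)$.
> 2. Independently keep each record with probability $\rho$, and otherwise empty it.
> 3. Run Algorithm 1.

**Theorem 4.2.** *Let $0<\epsilon\le1$, $\delta\ge0$, $\epsilon'\in[\epsilon,2\epsilon]$ and $\gamma,\beta\in(0,1/2)$. Put $\delta'=\delta(e^{\epsilon'}-1)/(e^\epsilon-1)$. There is an integer*
$$m=O\big(\gamma^{-3}\log(1/\beta)\,(\mathrm{IP}_{\epsilon,\delta}(|G|)+1/\epsilon)\big)$$
*such that the following hold for every $n$ and every public-size $(\epsilon,\delta)$-DP algorithm $A$.*

- *Algorithm 2 is private-size $(\epsilon',\delta')$-DP.*
- *With probability at least $1-\beta$, it runs $A$ on prefixes of the records of distinct users, and their profile $k'$ satisfies $N_{k'}(t)\ge(\rho^*-\gamma)N_k(t)-m$ for all $t\in G$.*
- *If $A$ has error $r(k)$ with confidence $1-\alpha$ on some task, then Algorithm 2 has error $r(k^{\rho^*-\gamma,m})$ with confidence $1-\alpha-\beta$.*

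Taking $\epsilon'=\epsilon$ preserves both privacy parameters exactly, and $\delta=0$ is allowed. The additive loss does not depend on $n$ or on the task. Proofs are in Appendix B.

### 4.3 Special Case: Mean Estimation

For mean estimation, halving the sizes costs only a constant factor in error. We can therefore take $G$ to be the powers of two up to $K$.

**Corollary 4.3.** *In the setting of Lemma 3.1, there are*
$$m'=O\big(\mathrm{IP}_{\epsilon,\delta}(\lfloor\log_2K\rfloor+1)+\log(1/\delta)/\epsilon\big)$$
*and a private-size $(\epsilon,\delta)$-DP algorithm such that, for every $n>m'$ and $k\in[K]^n$, with probability $0.98$,*
$$|\hat p^{\rm init}-p|\le12\sqrt{\sigma^2+1/\min k},\qquad|\hat p-p|=O\Big(\sqrt{V(k_{>m'})\log n}\Big).$$

No condition on the ratio of sizes is needed. We took $\sigma$ to be known for brevity. Theorem 4.2 applies equally to public-size estimators that learn it, such as Algorithm 2 of [CFMT22].

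## 5 Optimality and Lower Bounds

We now show that neither loss in Theorem 4.2 can be avoided. We give the ideas here and the full proofs in Appendix C.

### 5.1 Optimality of the Fraction

**Theorem 5.1.** *Let $0<\epsilon\le\epsilon'<2\epsilon$ and $\rho^*(\epsilon,\epsilon')<\rho\le1$. There is $c>0$ such that, for every sufficiently large $n$, there are a task in the Bernoulli model with 0/1 loss and a profile $h$ with sizes in $\{n^3,n^{15}\}$ for which:*

1. *Some public-size $(\epsilon,0)$-DP algorithm succeeds on $h$ with probability at least $0.99$, for every $\mathcal D$ in the class.*
2. *Every private-size $(\epsilon',1/n)$-DP algorithm succeeds with probability at most $0.01$ for some $\mathcal D$ in the class and some $k\in\{n^3,n^{15}\}^n$ satisfying $N_h(t)\le\rho N_k(t)-cn$ for all $t\le n^{15}$.*

The task is to select a good item. The leading digits of $p_i$ occasionally encode a *vote* for a good item. Much later digits, which only large users can see, encode a *veto* of a bad item.

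With public sizes, a user is permanently either a voter or a vetoer. We can therefore multiply an item's weight by about $e^\epsilon$ per vote and $e^{-\epsilon}$ per veto. With private sizes, one replacement can turn a vote into a veto, so the two must share a single privacy budget. The proof chooses the frequencies of votes and vetoes so that no way of sharing it beats subsampling.

This is a worst-case statement over tasks. We do not claim that mean estimation needs the factor of two.

### 5.2 Optimality of the Additive Term

**Theorem 5.2.** *For every grid $G$ and $\epsilon>0$, there is a task on which a public-size $(\epsilon,0)$-DP algorithm has some error $r(\cdot)$ with confidence $0.99$, and for which the following holds. Let $\rho\in(0,1]$, $m\ge0$ and $n=\lceil(m+\lceil20/\epsilon\rceil)/\rho\rceil$. If a private-size $(\epsilon',\delta')$-DP algorithm has error $r(k^{\rho,m})$ with confidence $0.95$ on all $k\in G^n$, then $n\ge\mathrm{IP}_{\epsilon',\delta'}(|G|)$.*

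Thus $m\ge\rho\,\mathrm{IP}_{\epsilon',\delta'}(|G|)-O(1+1/\epsilon)$. For $\epsilon'=\epsilon$ and fixed $\gamma,\beta$, this matches Theorem 4.2 up to a constant factor and an additive $O(1/\epsilon)$.

The task has one secret for each $t\in G$, readable only by users with at least $t$ samples. A successful algorithm must name a level $t$ that is high enough to be accurate and low enough to be readable.

### 5.3 Lower Bounds for Mean Estimation

The additive obstruction appears already in the simplest case, where all $p_i$ equal $p$.

**Theorem 5.3.** *Let $M$ be a private-size $(\epsilon,\delta)$-DP estimator for $n$ users, with any $\epsilon<\infty$. For all but countably many $p\in[0,1]$ and every $\xi>0$, there is $r>0$ such that*
$$\Pr[\,|M-p|\le r\,]\le n\delta+\xi$$
*on some profiles with $\min k$ arbitrarily large.*

The bound $n\delta$ is sharp. An estimator may, with probability $\min\{1,n\delta\}$, publish the empirical mean of a uniformly random user, and this is $(0,\delta)$-DP. Hence a consistent private-size estimator exists if and only if $\delta\ge1/n$. This contrasts with Lemma 3.1.

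For bounded sizes, the obstruction is again the interior point problem.

**Theorem 5.4.** *Suppose a private-size $(\epsilon,\delta)$-DP estimator satisfies $|M-p|\le12/\sqrt{\min k}$ with probability $0.95$, for all $p\in[1/3,2/3]$ and $k\in[K]^n$. Let $B=\lceil6000\sqrt n\rceil$ and $T=\lfloor\log K/(2\log B)\rfloor$. If $T\ge1$, then $n\ge\mathrm{IP}_{\epsilon,\delta}(T)$.*

The error of $M$ is at most about $1/\sqrt{\min k}$, and it cannot be much smaller than $1/\sqrt{n\max k}$. Its logarithm therefore reveals an interior point of the log-sizes. Conversely, Corollary 4.3 attains this accuracy with $O(\mathrm{IP}_{\epsilon,\delta}(\lfloor\log_2K\rfloor+1)+\log(1/\delta)/\epsilon)$ users.

## 6 Example Interior Point Solvers

**Pure privacy.** The exponential mechanism and the standard packing bound give $\mathrm{IP}_{\epsilon,0}(T)=\Theta(\log T/\epsilon)$ for $T\ge2$ and $\epsilon\le1$. For $G=[K]$ with $K$ large, the optimal additive loss is therefore $\Theta(\log K/\epsilon)$. If sizes may be rounded to powers of two, it is $\Theta(\log\log K/\epsilon)$.

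**Approximate privacy.** Cohen et al. [CLN+23] show that
$$\mathrm{IP}_{\epsilon,\delta}(T)=O\big(\epsilon^{-1}\log^*T\cdot\log^2(\log^*T/\delta)\big).$$
Conversely, for fixed $\epsilon<1/4$, a solver with $n$ points and $\delta\le1/(50n^2)$ needs $n=\Omega(\log^*T)$ [BNSV15, Theorem 3.2].

In Theorem 5.4 we have $K\le B^{2(T+1)}$, so $\log^*K\le\log^*T+\log^*n+O(1)$. In this range of parameters, private-size mean estimation therefore needs $\Omega(\log^*K)$ users, and $\tilde O(\log^*K)$ suffice, suppressing the dependence on $\epsilon$ and $\delta$. With public sizes there is no dependence on $K$.

## A Proofs from Section 3

**Proof of Lemma 3.1.** Sort the users by decreasing size, and let $\hat p_i$ be the empirical mean of user $i$. By Hoeffding's lemma, $\hat p_i-p$ is sub-Gaussian with proxy $\sigma_i^2$. Let $L_0=\lceil C\ln(1/\delta)/\epsilon\rceil$ for a large constant $C$, and put $s=\sigma_{L_0}$.

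Apply the stable histogram to $\hat p_1,\dots,\hat p_{L_0}$, using half-open intervals of length $8s$. Let $\hat p^{\rm init}$ be the centre of the interval with the largest noisy count, or $0$ if none survives.

By Chebyshev's inequality, each of these means lies in $W=[p-4s,p+4s]$ with probability at least $15/16$. Except with probability $e^{-L_0/128}+L_0e^{-\epsilon L_0/16}\le0.005$, at least $7L_0/8$ of them lie in $W$ and every noise term has magnitude below $L_0/8$. (The numerical bound uses $\delta\le\epsilon/2$.) Since $W$ meets at most two intervals, one of them then has noisy count above $5L_0/16$ and survives. Every interval disjoint from $W$ has noisy count below $L_0/4$. Hence $|\hat p^{\rm init}-p|\le8s$.

Let $\tau=8+\sqrt{2\ln(2000n)}$, and let $w$ attain $V(k_{>L_0})$. For $i>L_0$, clip $\hat p_i$ to $\hat p^{\rm init}\pm\tau\sigma_i$. Let $\hat p$ be the $w$-weighted sum plus $\mathrm{Lap}(2\tau\max_iw_i\sigma_i/\epsilon)$. The two stages use disjoint, publicly known sets of users, so the algorithm is $(\epsilon,\delta)$-DP.

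Since $\sigma_i\ge s$ for $i>L_0$, no clipping occurs except with further probability $0.001$. The unclipped noisy sum has mean $p$ and variance at most $8\tau^2V(k_{>L_0})$. Chebyshev's inequality with failure probability $0.004$ completes the proof. ∎

## B Proofs from Section 4

**Proof of Lemma 4.1.**

*Privacy.* We treat $(t_j)$ and $(s_j)$ as released and compose three stages.

Emptying a record replaces one value in the sorted list. The entries between its old and new positions shift by one place, so each block changes, as a multiset, by at most one replacement. A run on block $j$ is thus $(2\epsilon m_0/b_j,\ \delta m_0/b_j)$-DP. Moreover,
$$\sum_j\big(4(j+L)+1\big)\frac{m_0}{b_j}\le\frac{5m_0}b\Big(\frac{1+\eta}{\eta^2}+\frac L\eta\Big)\le\frac{15m_0L}{b\eta^2}\le\frac\eta4.$$
So the thresholds are $(\eta\epsilon/2,\eta\delta/4)$-DP.

Now fix any thresholds. An empty record belongs to no bin, so emptying changes at most one $c_j$, by one. Hence $(s_j)$ is $(\eta\epsilon/2,0)$-DP.

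Finally, fix $(s_j)$ as well. The profile given to $A$ is now fixed. In the affected bin, the emptied user, if selected, is replaced by the next user or by a dummy. We can couple the shuffles so that the two inputs to $A$ are equal or are public-size neighbours. This stage is therefore $(\epsilon,\delta)$-DP, and composition gives the claim.

*Utility.* If $t_j$ is not an interior point of block $j$, then at least half of its runs failed. By Hoeffding's inequality this has probability at most $e^{-0.32\cdot4(j+L)}\le e^{-(j+L)}$. The $j$th Laplace variable exceeds $2(j+L)/(\eta\epsilon)$ in magnitude with probability $e^{-(j+L)}$. With probability at least $1-2e^{-L}$, none of these events occurs. Assume so.

Then $s_j\le c_j$, so no dummy is used. Since $j+L\le L(1+j)\le L(1+\eta)^j/\eta$, we also have
$$c_j-s_j\le\frac{5(j+L)}{\eta\epsilon}\le\eta b_j.$$
Summing the geometric series gives $b_{j+1}\le\eta r_j+3b$ for all $j\ge0$.

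Fix $t\in G$, put $N=N_k(t)$, and let $j$ be largest with $r_j\le N$. If $j=0$, then $N<3b$ and the claim is trivial.

Otherwise, the first $j$ blocks consist of rounded sizes of users with at least $t$ samples, so $t_1,\dots,t_j\ge t$. The $r_{j-1}$ largest users have size at least $t_j$, so they lie in bins $1,\dots,j$. Consequently
$$N_{k'}(t)\ge\sum_{l\le j}s_l\ge r_{j-1}-\eta r_j.$$
On the other hand, $N<r_{j+1}\le r_{j-1}+2\eta r_j+6b$. Combining these with $r_j\le N$ gives $N_{k'}(t)\ge(1-3\eta)N-6b$. ∎

**Proof of Theorem 4.2.**

*Privacy.* Put $a=(1+\eta)\epsilon$ and $\delta_1=(1+\eta)\delta$. Fix an event, a user $i$, and all other records. Let $P_z$ be the probability of the event under Algorithm 2 when user $i$ holds $z$, and let $P_\emptyset$ be its probability when that record is empty. Apply Lemma 4.1 conditionally on the subsampling of the other users, and then average. For all $z,z'$ this gives
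$$P_z\le\big(1+\rho(e^a-1)\big)P_\emptyset+\rho\delta_1,\qquad P_{z'}\ge\big(1-\rho(1-e^{-a})\big)P_\emptyset-\rho e^{-a}\delta_1.$$

By convexity, $e^{\eta\epsilon}-1\le\eta(e^\epsilon-1)$. Since $e^\epsilon\le3$, it follows that $e^a-1\le(1+3\eta)(e^\epsilon-1)$. The choice of $\rho$ then gives
$$\rho(e^a-1)(1+e^{\epsilon'-a})\le e^{\epsilon'}-1,$$
which rearranges to $1+\rho(e^a-1)\le e^{\epsilon'}\big(1-\rho(1-e^{-a})\big)$. Therefore
$$P_z\le e^{\epsilon'}P_{z'}+\rho\delta_1(1+e^{\epsilon'-a})\le e^{\epsilon'}P_{z'}+\rho^*\delta(1+e^{\epsilon'-\epsilon})=e^{\epsilon'}P_{z'}+\delta'.$$

*Profile.* Let $S_j$ count the retained users among the $j$ largest. By Hoeffding's lemma, $\exp\big(8\eta(\rho j-S_j)-8\eta^2j\big)$ is a supermartingale. By the maximal inequality, except with probability $e^{-8L}$ we have $S_j\ge(\rho-\eta)j-L/\eta$ for all $j$.

Combine this with Lemma 4.1 and $\rho\ge\rho^*-3\eta$. With probability at least $1-3e^{-L}\ge1-\beta$, for all $t\in G$,
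$$N_{k'}(t)\ge(1-3\eta)\big((\rho-\eta)N_k(t)-L/\eta\big)-6b\ge(\rho^*-7\eta)N_k(t)-7b.$$
Take $m=7b$.

*Error.* The choice of users and prefixes depends only on the sizes and on the coins. Condition on any coins for which the event above holds. The input to $A$ is then distributed exactly as in the model, with a profile $k'\succeq k^{\rho^*-\gamma,m}$. The claim follows from the monotonicity of $r$. ∎

**Proof of Corollary 4.3.** Apply Theorem 4.2 to Lemma 3.1, with $\epsilon'=\epsilon$, $\gamma=1/6$, $\beta=0.01$, and $G$ the powers of two up to $K$. On the good event,
$$k'_{(i)}\ge k_{(3(i+m))}/2\qquad\text{whenever }3(i+m)\le n.$$
Set $m'=3(L_0+m)+2$. Then $k'$ has more than $L_0$ users, and the first bound follows from $8\sqrt2<12$.

For the second, take optimal weights $w$ for $k_{>m'}$. For each $i>L_0$, give user $i$ of $k'$ the total weight $w_i'$ of the users of ranks $3(i+m)$, $3(i+m)+1$ and $3(i+m)+2$, where these exist. Then $w_i'\sigma_i'\le\sqrt2\sum_jw_j\sigma_j$, with the sum over those at most three users. Hence $V(k'_{>L_0})\le18\,V(k_{>m'})$. ∎

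## C Proofs from Section 5

### C.1 Proof of Theorem 5.1

**Constants.** Fix $\rho_1\in(\rho^*,\rho)$. For $\lambda\ge1$, put $\mu=e^{\epsilon'}\lambda$ and $\Delta=\mu-\lambda$. By (1),
$$\lambda(e^\epsilon-1)+\mu(1-e^{-\epsilon})=\Delta/\rho^*.\tag{2}$$
Choose $\lambda$ so large that $\exp\big((\rho_1/\rho^*-1)\Delta-2\big)\ge10^5$. Define $\theta$, $\varphi$ and $d$ by
$$\theta=\frac1{3\mu e^{\epsilon'}},\qquad\frac\varphi{1-\varphi}=\frac{e^{-\Delta-1}}{400},\qquad d=\lfloor\theta n/\mu\rfloor.$$
Only $d$ depends on $n$, and all asymptotics below are as $n\to\infty$.

**The task.** For $S\subseteq[d]$, write $S^c=[d]\setminus S$. Let $A_S$ put mass $\lambda/n$ on each element of $S$ and the rest on $0$. Let $B_S$ put mass $\mu/n$ on each element of $S^c$ and the rest on $0$. Both put mass at most $\theta$ outside $0$.

Call $S$ *typical* if $\big||S|-\varphi d\big|\le n^{2/3}$. For typical $S$, let $\mathcal D_S$ be the law of
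$$v/n+w/n^7,$$
where the vote $v\sim A_S$ and the veto $w\sim\mathrm{Unif}(S^c)$ are independent. The class consists of these $\mathcal D_S$, and an output $y$ succeeds if $y\in S$.

Call users of size $n^3$ *small* and users of size $n^{15}$ *large*. The profile $h$ has $h_2=\lfloor\rho_1\mu(1-\varphi)d\rfloor$ large users and $h_1=\lfloor\rho_1n\rfloor-h_2$ small users.

**The public-size algorithm.** Decode each small user's vote by rounding their empirical mean to the nearest multiple of $1/n$. Decode each large user's veto by rounding to the nearest multiple of $n^{-7}$. By Hoeffding's inequality, all decodings are correct except with probability $2ne^{-n/8}$.

For $y\in[d]$, let $a_y$ count the small users who vote for $y$, and let $b_y$ count the large users who veto $y$. Output $y$ with probability proportional to
$$W_y=\exp\big(\epsilon_n(\min\{a_y,C\}-\min\{b_y,C\})\big),\qquad\epsilon_n=\epsilon-2e^{2\epsilon C}/d,$$
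where $C$ is a constant fixed below.

A public-size replacement changes only the $a$'s or only the $b$'s. It changes at most two weights, each by a factor of at most $e^{\epsilon_n}$. All weights lie in $[e^{-\epsilon C},e^{\epsilon C}]$, so their sum changes by a factor of at most $1+2e^{2\epsilon C}/d$. The algorithm is therefore $(\epsilon,0)$-DP.

For utility we may use the true votes and vetoes, at a cost of $o(1)$ in probability.

- If $y\in S$, then $b_y=0$, and $a_y\sim\mathrm{Bin}(h_1,\lambda/n)$ converges in law to a Poisson variable $X$ with mean at least $\rho_1(1-\theta)\lambda$.
- If $y\notin S$, then $a_y=0$, and $b_y\sim\mathrm{Bin}(h_2,1/|S^c|)$ converges in law to a Poisson variable $Y$ with mean $\rho_1\mu$.

Each user affects the total weights of $S$ and $S^c$ by $O(1)$. By McDiarmid's inequality, both totals are within $o(n)$ of their means with probability $1-o(1)$. Hence, in probability and uniformly over typical $S$,
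$$\frac{\sum_{y\in S}W_y}{\sum_{y\notin S}W_y}\ \longrightarrow\ \frac\varphi{1-\varphi}\cdot\frac{\mathbb E\,e^{\epsilon\min\{X,C\}}}{\mathbb E\,e^{-\epsilon\min\{Y,C\}}}.$$
By the Poisson moment generating function and (2), the limit of the right side as $C\to\infty$ is at least
$$\frac{e^{-\Delta-1}}{400}\exp\big(\rho_1\Delta/\rho^*-\theta\lambda e^\epsilon\big)\ge250,$$
where we used $\theta\lambda e^\epsilon\le1$. Fix $C$ so that the right side exceeds $200$. The success probability is then at least $200/201-o(1)$, which proves part 1.

**The private-size lower bound.** Let $M$ be private-size $(\epsilon',1/n)$-DP. Given a *type* $(v,u)\in\{0,\dots,d\}^2$, generate a record as follows. If $u=0$, draw $n^3$ samples from $\mathrm{Ber}(v/n)$. Otherwise draw $n^{15}$ samples from $\mathrm{Ber}(v/n+u/n^7)$. Running $M$ on such records is $(\epsilon',1/n)$-DP under replacement of one type.

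Let $Q_S=A_S\otimes B_S$. Let $P_S(y)$ be the probability of output $y$ when the $n$ types are i.i.d. from $Q_S$. We claim that, for every $S$ and $y\in S^c$, with $S^+=S\cup\{y\}$,
$$P_{S^+}(y)\le e^{\Delta+1}\big(P_S(y)+(\lambda+1)/n\big).\tag{3}$$

To prove this, let $g\ge0$ be any function on types with $g(z)\le e^{\epsilon'}g(z')+1/n$ for all $z,z'$. Write $Qg$ for its mean under $Q$. With $v\sim A_S$ and $u\sim B_{S^+}$, comparing both $Q_{S^+}$ and $Q_S$ with $A_S\otimes B_{S^+}$ gives
$$n(Q_{S^+}g-Q_Sg)=\big[\lambda\,\mathbb Eg(y,u)-\mu\,\mathbb Eg(v,y)\big]+\big[\mu\,\mathbb Eg(v,0)-\lambda\,\mathbb Eg(0,u)\big].$$
The first bracket is at most $\lambda/n$, because $\mu=e^{\epsilon'}\lambda$.

For the second, the laws of $(v,0)$ and $(0,u)$ are within total variation distance $\theta$ and $2\theta$ of $Q_S$, respectively. Also $0\le g\le e^{\epsilon'}Q_Sg+1/n$. So the second bracket is at most
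$$\Delta\,Q_Sg+3\mu\theta\big(e^{\epsilon'}Q_Sg+1/n\big)\le(\Delta+1)Q_Sg+1/n.$$
Thus
$$Q_{S^+}g\le\Big(1+\frac{\Delta+1}n\Big)Q_Sg+\frac{\lambda+1}{n^2}.$$
Now switch the users from $Q_S$ to $Q_{S^+}$ one at a time. At each step, let $g$ be the probability of output $y$ as a function of the current user's type. Privacy gives the hypothesis on $g$, and iterating $n$ times gives (3).

Next draw $S$ by including each item independently with probability $\varphi$. Then $\Pr(S^+)=\frac\varphi{1-\varphi}\Pr(S)$. By (3), the overall success probability is
$$\sum_y\sum_{S\not\ni y}\Pr(S^+)\,P_{S^+}(y)\le\frac1{400}\Big(1+\frac{d(\lambda+1)}n\Big)\le\frac1{200}.$$

With probability $1-o(1)$, the set $S$ is typical and the number of large users is within $2\mu n^{2/3}$ of $\mu(1-\varphi)d$. Hence there are a set $S$ and a profile $k$ with these properties, conditional on which the success probability is at most $1/200+o(1)$.

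Given this $S$ and $k$, the large users' records have exactly the law prescribed by $\mathcal D_S$. The small users' records lack only the shift $w/n^7\le n^{-6}$. Restoring it changes the joint law by at most $n\cdot n^3\cdot n^{-6}=o(1)$ in total variation. So $M$ succeeds on $(\mathcal D_S,k)$ with probability at most $0.01$.

Finally, $\mu(1-\varphi)d=\theta(1-\varphi)n+O(1)$. Therefore $N_h(t)\le\rho N_k(t)-cn$ for all $t\le n^{15}$, with $c=(\rho-\rho_1)\theta(1-\varphi)/2$. ∎

### C.2 Proof of Theorem 5.2

We use Shamir's secret sharing [Sha79]. Let $n_0=\lceil20/\epsilon\rceil$, and take a prime $q>200n_0(\max G)^2$.

A meta-distribution is indexed by secrets $(z_t)_{t\in G}\in[50]^G$. For each $t\in G$, a user independently draws a uniformly random polynomial $f_t$ over $\mathbb F_q$ of degree at most $t-1$ with $f_t(0)=z_t$. One sample of that user is $(u,(f_t(u))_{t\in G})$, with $u$ uniform in $\mathbb F_q\setminus\{0\}$. An output is a pair $(t,z)\in G\times[50]$. Its loss is $-t$ if $z=z_t$, and $0$ otherwise.

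Let $t(k)$ be the largest $t\in G$ with $N_k(t)\ge n_0$. Set $r(k)=-t(k)$, or $r(k)=0$ if there is no such $t$.

The public-size algorithm takes $t=t(k)$ and the first $n_0$ users of size at least $t$. Each interpolates $f_t(0)$ from their first $t$ samples and votes for it, abstaining if two evaluation points coincide. The algorithm chooses $z\in[50]$ with probability proportional to $\exp(\epsilon\cdot\mathrm{votes}(z)/2)$ and outputs $(t,z)$. This is $(\epsilon,0)$-DP, and it fails with probability at most
$$\frac{n_0t^2}{2(q-1)}+50e^{-10}<0.01.$$

Now let $M$ be a private-size algorithm as in the statement. Given $k\in G^n$, draw uniformly random secrets, generate data with profile $k$, run $M$, and output the first coordinate $t$ of its answer. Changing one $k_i$ changes one record, so this is $(\epsilon',\delta')$-DP in $k$.

Since $\rho n-m\ge n_0$, we have $r(k^{\rho,m})\le-\min k$. So with probability at least $0.95$, the secret is correct and $t\ge\min k$. Fewer than $t$ evaluations of $f_t$ at nonzero points are independent of $f_t(0)$. The data are therefore independent of $(z_t)_{t>\max k}$, and a correct answer with $t>\max k$ has probability at most $1/50$. Hence $t\in[\min k,\max k]$ with probability at least $0.93$. ∎

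### C.3 Proof of Theorem 5.3

There are countably many datasets, and the output law on each has countably many atoms. Fix a $p$ that is not one of these atoms. Then $Z=\lfloor1/|M-p|\rfloor$ is almost surely finite. Let $\nu_k$ be its law under profile $k$. If $k$ and $k'$ differ in one coordinate, coupling the other records gives
$$\nu_k(E)\le e^\epsilon\nu_{k'}(E)+\delta\qquad\text{for all }E.\tag{4}$$

For $j=n,n-1,\dots,0$ we construct subprobability measures $\nu_k$ on the nonnegative integers, indexed by $k\in\mathbb N^j$. They will satisfy (4) and have mass at least $1-(n-j)\delta$. The case $j=n$ is given.

Suppose level $j+1$ has been constructed. By a diagonal argument, choose a sequence $\kappa\to\infty$ along which $\nu_{(k,\kappa)}(z)$ converges for every $k\in\mathbb N^j$ and every $z$. Call the limit $\nu_k(z)$. Inequality (4) passes to the limit for finite $E$, and hence holds for all $E$.

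For every $R$, applying (4) to the last coordinate gives
$$\nu_{(k,\kappa)}([0,R])\ge1-(n-j-1)\delta-e^\epsilon\nu_{(k,1)}((R,\infty))-\delta.$$
Let $\kappa\to\infty$ along the sequence, and then let $R\to\infty$. This proves the bound on the mass and completes the induction.

At level $0$, choose $R$ with $\nu_\emptyset([0,R])>1-n\delta-\xi$. Choose $k_1,k_2,\dots,k_n$ in turn, each far enough along its sequence to preserve this strict inequality. They can all be taken arbitrarily large, and the resulting profile has $\Pr[Z\le R]>1-n\delta-\xi$. Since $Z\le R$ implies $|M-p|>1/(R+1)$, we may take $r=1/(R+1)$. ∎

### C.4 Proof of Theorem 5.4

We first bound how accurate any estimator can be. Let $p$ be uniform on $[1/3,2/3]$, and let $\hat p$ be computed from $s$ samples of $\mathrm{Ber}(p)$. Given the number $j$ of ones, $\hat p$ is independent of $p$. Hence
$$\Pr[|\hat p-p|\le r]\le6r\sum_{j=0}^s\max_x\binom sjx^j(1-x)^{s-j}\le24\,r\sqrt s.\tag{5}$$
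For the last step, Stirling's formula bounds the terms with $0<j<s$ by $\sqrt{s/(2\pi j(s-j))}$. Since $\sum_{0<j<s}(j(s-j))^{-1/2}\le\pi$, the whole sum is at most $2+\sqrt{\pi s/2}\le4\sqrt s$.

Given $x\in[T]^n$, set $k_i=B^{2x_i}\le K$. Draw $p$ uniformly from $[1/3,2/3]$, generate data with profile $k$, and run $M$. Output the largest $y\in[T]$ with $|M-p|\le12B^{-y}$, or $1$ if there is none. For each fixed $p$, changing $x_i$ changes one record. So this procedure is $(\epsilon,\delta)$-DP in $x$.

By the accuracy of $M$, we have $y\ge\min x$ with probability at least $0.95$. If $y>\max x$, then $|M-p|\le12B^{-\max x-1}$. There are at most $nB^{2\max x}$ samples in total, so by (5) this has probability at most $288\sqrt n/B\le0.048$. Thus $y$ is an interior point of $x$ with probability at least $0.9$, and $n\ge\mathrm{IP}_{\epsilon,\delta}(T)$. ∎
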